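# A SHORT PROOF OF STRONG CONVERGENCE FOR THE HYBRID EXTRAGRADIENT METHOD OF CENG AND HUANG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Huang gave a strong convergence theorem for a hybrid extragradient method in a Hilbert space. The method seeks a fixed point of an asymptotically strict pseudo-contraction in the intermediate sense that also solves an inverse-strongly monotone variational inequality. We give a short, self-contained proof, based on one recursive inequality and one weak compactness argument. The proof does not use their bounded variation condition on the parameters, and it needs continuity of the mapping in place of uniform continuity. Their other hypotheses are retained.

**Key Words and Phrases:** Hybrid extragradient method, Halpern iteration, variational inequality, asymptotically strict pseudo-contraction in the intermediate sense, inverse-strongly monotone mapping.

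**2010 Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $I$ for the identity and $F(S)$ for the set of fixed points of $S$. The following class is due to Sahu, Xu and Yao [9].

**Definition 1.1.** *Let $0\le\kappa<1$ and $0\le\gamma_n\to0$. Given $S:C\to C$, let $c_n\in[0,\infty]$ be the least value for which*

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2+c_n \tag{1.1}$$

*holds for all $x,y\in C$. If $c_n\to0$, then $S$ is called an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense with sequence $\{\gamma_n\}$.*

For $\rho>0$, a mapping $A:C\to H$ is *$\rho$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\rho\|Ax-Ay\|^2$ on $C\times C$. Such a mapping is Lipschitz continuous. Its variational inequality has the solution set

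$$\Omega(A,C)=\{w\in C:\langle Aw,v-w\rangle\ge0\text{ for all }v\in C\}.$$

Iiduka and Takahashi [4] approximated a point of $F(S)\cap\Omega(A,C)$, for nonexpansive $S$, by an iteration of Halpern type [3]. For the mappings of Definition 1.1, Ceng and Huang [1] proposed the following scheme, in which $x_0,x_1\in C$:

$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ t_n=\mu_nx_0+(1-\mu_n)P_C(y_n-\lambda_nAy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nt_n+\beta_nS^nt_n.\end{cases}\tag{1.2}$$

Their convergence proof [1, Theorem 3.1] treats in turn the boundedness of $\{x_n\}$ and the limits of $x_{n+1}-x_n$, $x_n-Sx_n$ and $x_n-y_n$. It then uses maximal monotonicity and a lemma of Xu [11]. It also imports four results from [9].

For Halpern iterations, the estimate of $x_{n+1}-x_n$ can often be replaced by the subsequence lemmas of Maingé [6] or Saejung and Yotkaew [8]. The argument closest to ours is that of Khatibzadeh and Mohebbi [5, Theorem 2.3] for strongly quasi-nonexpansive sequences of mappings. They use convexity of the solution set, prove boundedness, compare squared distances to the anchor, and apply the lemma of [8]. We use the same comparison of distances, which also occurs in continuous time in [2]. We combine it with the device of measuring the residuals against the anchoring weight, which we recall from work on split problems such as [10, 12].

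Our proof gathers the distance to the anchor and two residuals into one quantity $G_n$. A lower bound for $G_n$ follows from its definition, independently of how the iterates evolve. This bound turns the basic estimate into a linear recursion, which we iterate. There is no preliminary proof of boundedness, no estimate of $x_{n+1}-x_n$, and no subsequence lemma or case distinction. Maximal monotonicity and convexity of the solution set are not used either. Section 3 contains the proof, and Section 4 derives the applications considered in [1].

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. We use three basic facts: bounded sequences in $C$ have subsequences converging weakly to points of $C$; the norm is weakly lower semicontinuous; and

$$\langle u-P_Cu,P_Cu-v\rangle\ge0\qquad(u\in H,\ v\in C).\tag{2.1}$$

For finitely many weights $a_i\ge0$ with sum $1$, expanding the squares gives

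$$\Big\|\sum_ia_iu_i\Big\|^2=\sum_ia_i\|u_i\|^2-\sum_{i<j}a_ia_j\|u_i-u_j\|^2.\tag{2.2}$$

The first lemma is a standard estimate for a projection step. The second is a form of the demiclosedness principle of [9, Proposition 3.1]. We prove both.

**Lemma 2.1.** *Let $A:C\to H$ be $\rho$-inverse-strongly monotone, $x,v\in C$, $\lambda>0$ and $y=P_C(x-\lambda Ax)$. Then*

$$\|y-v\|^2+2\lambda\langle Av,y-v\rangle\le\|x-v\|^2-\Big(1-\frac{\lambda}{2\rho}\Big)\|x-y\|^2.$$

*Proof.* By (2.1),

$$\|x-v\|^2-\|y-v\|^2-\|x-y\|^2=2\langle x-y,y-v\rangle\ge2\lambda\langle Ax,y-v\rangle.$$

It remains to note that

$$\langle Ax-Av,y-v\rangle\ge\rho\|Ax-Av\|^2-\|Ax-Av\|\,\|x-y\|\ge-\frac{\|x-y\|^2}{4\rho}.\qquad\square$$

**Lemma 2.2.** *Let $S$ be a continuous mapping as in Definition 1.1. Suppose that $\{u_k\}\subset C$, $u_k\rightharpoonup w$, and $u_k-S^mu_k\to0$ for each fixed $m\ge1$. Then $Sw=w$.*

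*Proof.* Put $M=\sup_k\|u_k-w\|^2$. For fixed $m$, let $f_k=(I-S^m)w-(I-S^m)u_k$. Then $S^mu_k-S^mw=(u_k-w)+f_k$, so (1.1) gives

$$(1-\kappa)\|f_k\|^2+2\langle u_k-w,f_k\rangle\le\gamma_mM+c_m.$$

Since $f_k\to w-S^mw$ strongly, we obtain $(1-\kappa)\|w-S^mw\|^2\le\gamma_mM+c_m$. Hence $S^mw\to w$, and by continuity $Sw=\lim_mS^{m+1}w=w$. $\square$

## 3. Strong Convergence Theorem

The theorem below contains [1, Theorem 3.1], and its conditions are labelled as they are there. That theorem assumes in addition that $S$ is uniformly continuous and that (iv) the sequences $\{\lambda_n\}$, $\{\mu_n\}$, $\{\alpha_n\}$, $\{\beta_n\}$ have bounded variation.

**Theorem 3.1.** *Let $A:C\to H$ be $\rho$-inverse-strongly monotone. Let $S:C\to C$ be a continuous asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense with sequence $\{\gamma_n\}$, where $\sum\gamma_n<\infty$. Assume that $F:=F(S)\cap\Omega(A,C)\ne\emptyset$. Take $\mu_n,\alpha_n,\beta_n\in[0,1]$ with $\alpha_n+\beta_n\le1$, and assume:*

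(i) *$0<a\le\lambda_n\le b<2\rho$ for some constants $a,b$;*

(ii) *$\mu_n\to0$ and $\sum\mu_n=\infty$;*

(iii) *$\alpha_n\ge\kappa+\epsilon$ and $\beta_n\ge\delta$ for some $\epsilon,\delta\in(0,1)$, and $\sum\beta_nc_n<\infty$;*

(v) *$\sup_{u\in D}\|S^{n+1}u-S^nu\|\to0$ whenever $D\subset C$ is bounded.*

*Then, for all $x_0,x_1\in C$, the set $F$ has a unique point $P_Fx_0$ nearest to $x_0$, and the sequences $\{x_n\}$, $\{y_n\}$, $\{t_n\}$ of (1.2) converge strongly to it.*

*Proof.* Put $z_n=P_C(y_n-\lambda_nAy_n)$, $d=\operatorname{dist}(x_0,F)$, $\nu=1-b/(2\rho)>0$, and

$$G_n=(1-\mu_n)\big(\mu_n\|x_0-z_n\|^2+\nu\|y_n-z_n\|^2\big)+\epsilon\delta\|t_n-S^nt_n\|^2.$$

Write $\omega_n=\alpha_n+\beta_n\in[\delta,1]$ and $\theta_n=\omega_n\mu_n$. By (ii) and (iii), $\sum\theta_n=\infty$ and $\sum c_n<\infty$. Fix any $p\in F$, and set $s_n=\|x_n-p\|^2$ and $R=\|x_0-p\|^2$.

**Step 1.** For every $n\ge1$,

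$$s_{n+1}\le(1-\theta_n+\gamma_n)s_n+\omega_n(\mu_nR-G_n)+\gamma_nR+c_n.\tag{3.1}$$

Since $p\in\Omega(A,C)$, two applications of Lemma 2.1 with $v=p$ give

$$\|z_n-p\|^2+\nu\|y_n-z_n\|^2\le\|y_n-p\|^2\le s_n.\tag{3.2}$$

By (2.2), $\|t_n-p\|^2=\mu_nR+(1-\mu_n)\|z_n-p\|^2-\mu_n(1-\mu_n)\|x_0-z_n\|^2$. Therefore

$$\|t_n-p\|^2\le s_n+\mu_nR,\tag{3.3}$$

$$\|t_n-p\|^2-\epsilon\delta\|t_n-S^nt_n\|^2\le(1-\mu_n)s_n+\mu_nR-G_n.\tag{3.4}$$

Now use (2.2), then (1.1) for the pair $t_n,p$, together with $\beta_n(\alpha_n-\kappa)\ge\epsilon\delta\ge\omega_n\epsilon\delta$:

$$\begin{aligned}s_{n+1}&\le(1-\omega_n)s_n+\alpha_n\|t_n-p\|^2+\beta_n\|S^nt_n-p\|^2-\alpha_n\beta_n\|t_n-S^nt_n\|^2\\&\le(1-\omega_n)s_n+\omega_n\big(\|t_n-p\|^2-\epsilon\delta\|t_n-S^nt_n\|^2\big)+\gamma_n\|t_n-p\|^2+c_n.\end{aligned}$$

Substituting (3.3) and (3.4) gives (3.1).

**Step 2.** If $r<d^2$, then $G_n\ge r\mu_n$ for all large $n$.

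Suppose instead that $0\le G_n<r\mu_n$ for infinitely many $n$, and take all limits in this step along those indices. For them, $\mu_n>0$ and $(1-\mu_n)\|x_0-z_n\|^2<r$. After passing to a subsequence, we thus have $z_n\rightharpoonup w\in C$ with $\|x_0-w\|^2\le r$. Since $G_n\to0$ and $\mu_n\to0$,

$$y_n-z_n\to0,\qquad t_n-S^nt_n\to0,\qquad t_n-z_n=\mu_n(x_0-z_n)\to0.$$

We show that $w\in F$, which contradicts $r<d^2$.

For $v\in C$, Lemma 2.1 and (i) give

$$\langle Av,z_n-v\rangle\le\frac{\|y_n-v\|^2-\|z_n-v\|^2}{2\lambda_n}\to0,$$

so $\langle Av,w-v\rangle\le0$. Following Minty [7], take $v=w+\tau(u-w)$ with $u\in C$ and $0<\tau\le1$, divide by $\tau$, and let $\tau\to0$. This yields $\langle Aw,u-w\rangle\ge0$, so $w\in\Omega(A,C)$.

Next, $u_n:=S^nt_n\rightharpoonup w$. The $t_n$ under consideration are bounded, so for each fixed $m$ condition (v) gives

$$\|u_n-S^mu_n\|\le\sum_{j=0}^{m-1}\|S^{n+j}t_n-S^{n+j+1}t_n\|\to0.$$

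By Lemma 2.2, $Sw=w$. Thus $w\in F$.

**Step 3.** We have

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|x_0-p\|^2-d^2.\tag{3.5}$$

Let $r<d^2$ and $h=R-r>0$, and put $e_n=\gamma_n(R+h)+c_n$, so that $\sum e_n<\infty$. By Steps 1 and 2, for all large $n$,

$$s_{n+1}-h\le(1-\theta_n+\gamma_n)(s_n-h)+e_n.$$

Since $0\le1-\theta_n+\gamma_n\le\exp(\gamma_n-\theta_n)$, iterating from any large index $N$ gives

$$s_{n+1}-h\le\exp\Big(\sum_{j\ge1}\gamma_j\Big)\Big[s_N\exp\Big(-\sum_{j=N}^n\theta_j\Big)+\sum_{j\ge N}e_j\Big]\qquad(n\ge N).$$

Let $n\to\infty$, then $N\to\infty$, and finally $r\uparrow d^2$. This proves (3.5).

If $p$ is a point of $F$ nearest to $x_0$, then (3.5) says that $x_n\to p$, and (3.2) and (3.3) give $y_n\to p$ and $t_n\to p$. In particular, there is at most one nearest point.

To see that one exists, choose $p_k\in F$ with $\eta_k:=(\|x_0-p_k\|^2-d^2)^{1/2}\to0$. By (3.5) and the triangle inequality, $\|p_k-p_l\|\le\eta_k+\eta_l$. The set $F$ is closed because $S$ and $A$ are continuous, so $\{p_k\}$ converges to a nearest point. $\square$

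**Remark 3.2.** Step 2 of the proof in [1] applies Xu's lemma to a recursion containing $\|S^nt_n-S^{n-1}t_{n-1}\|$, and this application needs that term to tend to zero. Condition (v) controls $S^nt_{n-1}-S^{n-1}t_{n-1}$. The remaining difference $S^nt_n-S^nt_{n-1}$ is not estimated there, and $t_n-t_{n-1}\to0$ is obtained only afterwards. The proof above never compares consecutive terms $t_{n-1}$ and $t_n$, so this difficulty does not arise.

## 4. Applications

We finish by recovering the three applications in [1, Section 4] without condition (iv). A mapping $T:C\to C$ is a *$\tau$-strict pseudo-contraction*, where $0\le\tau<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\tau\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$

**Theorem 4.1.** *Let $T:C\to C$ be a $\tau$-strict pseudo-contraction. Let $S$ and the parameters satisfy the hypotheses of Theorem 3.1 with $\rho=(1-\tau)/2$, and assume that $F(S)\cap F(T)\ne\emptyset$. Then the sequences (1.2) with $A=I-T$ converge strongly to $P_{F(S)\cap F(T)}x_0$.*

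*Proof.* Expanding $\|Tx-Ty\|^2=\|(x-y)-(Ax-Ay)\|^2$ shows that $A$ is $\rho$-inverse-strongly monotone. Clearly $F(T)\subset\Omega(A,C)$. Conversely, if $w\in\Omega(A,C)$, the choice $v=Tw$ gives $-\|w-Tw\|^2\ge0$. Hence $\Omega(A,C)=F(T)$, and Theorem 3.1 applies. $\square$

**Theorem 4.2.** *Let $A:C\to H$ be $\rho$-inverse-strongly monotone and $S:C\to C$ nonexpansive, with $F=F(S)\cap\Omega(A,C)\ne\emptyset$. Let $\mu_n,\alpha_n,\beta_n\in[0,1]$ satisfy $\alpha_n+\beta_n\le1$, and assume (i)–(iii) with $\kappa=0$ and $c_n=0$. If $S^nt_n$ is replaced by $St_n$ in (1.2), then $\{x_n\}$, $\{y_n\}$ and $\{t_n\}$ converge strongly to $P_Fx_0$.*

*Proof.* Repeat the proof of Theorem 3.1 with $S$ in place of $S^n$ and $\kappa=\gamma_n=c_n=0$. Only the verification of $Sw=w$ in Step 2 changes. There we now have $t_n\rightharpoonup w$ and $t_n-St_n\to0$ along the subsequence. The computation in Lemma 2.2 with $m=1$ then gives $\|w-Sw\|^2\le0$. $\square$

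Taking $A=I-T$ in Theorem 4.2 gives [1, Theorem 4.2]. To obtain [1, Theorem 4.3], take $C=H$ and $S=(I+rB)^{-1}$, where $B$ is maximal monotone and $r>0$. This resolvent is a nonexpansive self-mapping of $H$ (see [7]), and $F=A^{-1}0\cap B^{-1}0$.
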